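\documentclass[letterpaper]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\trans}{{\top}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
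\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}

\begin{document}

\title{An Elementary Proof of Data Dependent Convergence\\
For Consensus Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bijral, Sarwate and Srebro bounded the error of consensus stochastic gradient
descent (SGD) in terms of the spectral gap of the network and the spectral norm
of the sample covariance. We give a short, self-contained proof of their
theorem. The original analysis uses matrix concentration to control the data
held and sampled by each node. We replace this by one deterministic inequality
for the whole data set. The resulting bound holds for every even split of the
data, requires no minimum number of points per node, and has one logarithmic
factor fewer. The spectral gap must be understood as two-sided: an example
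shows that the theorem is false otherwise.
\end{abstract}

\section{Introduction}

When the loss is not smooth, the benefit of running SGD on several machines
depends on how strongly the data points are correlated. This can be made
precise for the regularized empirical risk
\begin{equation}
J(\w)=\frac1N\sum_{k=1}^N \ell(\w^\trans\x_k;y_k)+\frac{\mu}{2}\norm{\w}^2
\label{eq:obj}
\end{equation}
with a convex Lipschitz loss $\ell$. In distributed primal
averaging~\cite{NO,RNV}, each of $m$ nodes holds a share of the data and
combines local subgradient steps with averages of its neighbors' iterates.
Bijral, Sarwate and Srebro~\cite[Theorem~1]{BSS} bound the error of each node
after $T$ steps by $\log T/T$ times the sum of two terms. The first is
proportional to $1/m$. The second is proportional to $\sqrt{m\rho^2}\log T$
divided by the spectral gap, where $\rho^2$ is the spectral norm of the sample
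covariance.

\textbf{Main Results.} We prove this theorem, with its stated constants, from
three elementary lemmas. The proof in~\cite{BSS} shows that the gradient at
\emph{every node} has size $O(\rho)$. That takes a random split, the matrix
Bernstein inequality~\cite{Tropp} for the Gram matrices of the local data sets
and of the sample paths, and separate gradient estimates at the network
average, at the local iterates and at the output. None of this is needed. A
linear combination of local loss subgradients, with coefficient vector $\bc$,
always has norm at most $L\sqrt{m\rho^2}\norm{\bc}$. This gives $L\rho$ for the
network average and $L\sqrt{m\rho^2}$ for a single node. The second bound
suffices because we measure disagreement in mean square over the nodes, which
costs no further factor of $\sqrt m$. The argument also removes the factor
$\log T$ from the second term.

\textbf{Related Work.} The only earlier proof we know is that of~\cite{BSS},
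which is also presented in Bijral's thesis~\cite{Bijral}. We keep its outline,
which goes back to Nedi\'c and Ozdaglar~\cite{NO}: analyze the network average,
then compare each node with it. The telescoping sum for the step size
$1/(\mu t)$ and the closed form of the averaged iterate are standard
\cite{HAK,Pegasos}, as is the contraction of the mean square disagreement (see
e.g.~\cite{Koloskova}).

Bounding subgradients through the spectral norm of the data is an idea of
Tak\'a\v{c} et al.~\cite{TBRS}. For dual coordinate ascent, Tak\'a\v{c},
Richt\'arik and Srebro~\cite{TRS} use a bound of this kind for a fixed
partition with one sample per machine. Our Lemma~\ref{lem:data} is a weighted
form of the same observation. The differential inequality in
Lemma~\ref{lem:net} is an instance of the classical logarithmic norm
estimate~\cite{Soderlind}; we have not seen it applied to consensus iterates.

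Data-independent rates of order $\log T/T$ are known for related methods under
a bound on the subgradients~\cite{TR,WYDW}, and without such a bound when the
step size is shifted~\cite{WYD}. They do not yield the dependence on $\rho$.
The effect of negative eigenvalues on the stability of the iteration was
studied by Yuan, Ling and Yin~\cite{YLY}.

\textbf{Limitation.} In~\cite{BSS}, $\lambda_2(\bP)$ is called the second
largest eigenvalue of the weight matrix. If eigenvalues are ordered with their
signs, the theorem fails (Section~\ref{sec:example}). We therefore use the
usual mixing parameter, the second largest singular value. For symmetric $\bP$
it is the second largest modulus of an eigenvalue, and for positive
semidefinite $\bP$ it is the second largest eigenvalue itself. We treat only
the main theorem of~\cite{BSS}, in which $\bP$ is fixed.

\section{Model}

The model is that of~\cite{BSS}. We write $\norm{\cdot}$ for the Euclidean norm
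of a vector and the spectral norm of a matrix, $\norm{\cdot}_1$ for the
$\ell_1$ norm and $\norm{\cdot}_F$ for the Frobenius norm. The all-ones vector
is $\one$, the standard basis vectors are $\be_j$, and logarithms are natural.

\textbf{Data model.} The points $\x_1,\dots,\x_N\in\R^d$ have norm at most $1$
and form the columns of a matrix $\bX$. We set
$\rho^2=\norm{\frac1N\sum_k\x_k\x_k^\trans}=\norm{\bX}^2/N$ and assume
$\rho>0$.

\textbf{Problem.} Each $\ell(\cdot\,;y)$ is convex and $L$-Lipschitz, $\mu>0$,
and $\w^*$ is the minimizer of \eqref{eq:obj}.

\textbf{Network Model.} There are $m\ge2$ nodes and a doubly stochastic weight
matrix $\bP$, which need not be symmetric. We put
\[
\lambda=\lambda_2(\bP)=\norm{\bP-\tfrac1m\one\one^\trans}
\]
and assume $\lambda<1$. Both $\bP$ and $\bP^\trans$ map the subspace
$\one^\perp$ into itself and have norm at most $\lambda$ there.

\textbf{Sampling Model.} The indices $1,\dots,N$ are partitioned into sets
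$S_1,\dots,S_m$ of size $n=N/m$. In each iteration node $j$ draws a uniform
index from $S_j$, independently of all other draws.

\textbf{Algorithm.} All nodes start at $\w_j(1)=\mathbf 0$. Having drawn $k$ in
iteration $t$, node $j$ selects, by any fixed rule, a loss subgradient
$\h_j(t)\in\partial\ell(\w_j(t)^\trans\x_k;y_k)\,\x_k$ and sets
\[
\g_j(t)=\h_j(t)+\mu\w_j(t),\qquad
\w_j(t+1)=\sum_{l=1}^mP_{jl}\w_l(t)-\frac{1}{\mu t}\,\g_j(t).
\]
Its output is $\hat\w_j(T)=\frac1T\sum_{t=1}^T\w_j(t)$.

\textbf{Expectations and probabilities.} The data and the partition are fixed,
so expectations refer only to the draws. We write $\mathcal F_t$ for the
history before the draws of iteration $t$.

\section{Convergence and Implications}

\begin{theorem}\label{thm:main}
Suppose that $T\ge2$ and
\begin{equation}
\frac{T}{\log T}\ \ge\
\max\left(\frac{4\log d}{3\rho^2},\ \frac{\sqrt{m/\rho}}{\log(1/\lambda)}\right),
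\label{eq:hyp}
\end{equation}
where the second entry is read as $0$ if $\lambda=0$. Then for every partition
into sets of equal size and every node $i$,
\begin{equation}
\E\left[J(\hat\w_i(T))-J(\w^*)\right]\le
\left(\frac1m+\frac{\min\{150,\,100\log T\}\sqrt{m\rho^2}}{1-\lambda}\right)
\frac{L^2}{\mu}\cdot\frac{\log T}{T}.
\label{eq:main}
\end{equation}
\end{theorem}

\noindent\textit{Remark 1:} Theorem~1 of~\cite{BSS} is the bound
\[
\left(\frac1m+\frac{100\sqrt{m\rho^2}\,\log T}{1-\sqrt\lambda}\right)
\frac{L^2}{\mu}\cdot\frac{\log T}{T}
\]
for a uniformly random partition. It assumes \eqref{eq:hyp} with an extra
factor $(8/5)^{1/4}$ in the second entry, together with
$n>4\log d/(3\rho^2)$ and $T>2e\log(1/\sqrt\lambda)$. Since
$1-\lambda\ge1-\sqrt\lambda$, it follows by averaging \eqref{eq:main} over the
partition. The last two hypotheses are not needed.

\smallskip
\noindent\textit{Remark 2:} If the gap $1-\lambda$ is bounded below and
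$m\le\rho^{-2/3}$, the right side of \eqref{eq:main} is
$O\big(L^2\log T/(\mu mT)\big)$. The linear speedup identified in~\cite{BSS}
for this range thus holds without a logarithmic loss.

\section{Discussion and Implications}

The dependence on $\rho$ is a property of the pooled data. It does not require
the nodes to hold similar samples, and it persists if the data are sorted by
label or assigned by an adversary.

The proof also avoids two steps of~\cite{BSS} that do not follow from the
stated assumptions. There, $\norm{\g_j(t)}$ is bounded by $L$ although
$\g_j(t)$ contains the term $\mu\w_j(t)$, and gradient estimates obtained for
large $t$ are summed from $t=1$. Once the regularizer is counted, the
disagreement evolves under $\bP-\bI/t$, and it can grow for about
$1/(1-\lambda)$ steps. The logarithm in Lemma~\ref{lem:avg} and the generating
function in Lemma~\ref{lem:net} are there to account for this growth.

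\section{Appendix: Proof of Theorem \ref{thm:main}}

Let $\bar\w(t)$, $\bar\h(t)$ and $\bar\g(t)$ be the averages over the nodes,
and let $\hat\w=\frac1T\sum_{t\le T}\bar\w(t)$. There are three steps.
\begin{itemize}
\item Lemma~\ref{lem:data} bounds an arbitrary weighted sum of loss
subgradients.
\item Lemma~\ref{lem:avg} bounds the suboptimality of $\hat\w$.
\item Lemma~\ref{lem:net} writes $\hat\w_i(T)-\hat\w$ as a sum of loss
subgradients with small weights.
\end{itemize}

Measuring $\w$ in units of $L/\mu$ and $J$ in units of $L^2/\mu$, we may assume
$L=\mu=1$. Then $\norm{\h_j(t)}\le1$ and $J=f+\frac12\norm{\cdot}^2$, where
$f=\frac1m\sum_jf_j$ and $f_j(\w)=\frac1n\sum_{k\in S_j}\ell(\w^\trans\x_k;y_k)$.
Let $\bW(t)$ and $\bH(t)$ be the $d\times m$ matrices with columns $\w_j(t)$
and $\h_j(t)$. The update and its average over the nodes are
\begin{align}
\bW(t+1)&=\bW(t)\big(\bP^\trans-\bI/t\big)-\bH(t)/t, \label{eq:W}\\
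\bar\w(t+1)&=\bar\w(t)-\bar\g(t)/t=-\frac1t\sum_{s\le t}\bar\h(s). \label{eq:wbar}
\end{align}
Put
\[
r=\sqrt{m\rho^2},\qquad \gamma=1-\lambda,\qquad \delta=\frac{\log T}{T},\qquad
\kappa=\frac\delta\gamma,\qquad
\tau^2=\max_j\frac1n\sum_{k\in S_j}\norm{\x_k}^2 .
\]
The bound to be proved is $\delta/m+\min\{150,100\log T\}\,r\kappa$. We have
$\rho\le\tau\le1$, because $\rho^2$ is at most the trace of the sample
covariance. Moreover
\begin{equation}
\tau\sqrt\delta\le r. \label{eq:h1}
\end{equation}
For $d\ge2$ this holds because \eqref{eq:hyp} gives $\delta\le2\rho^2\le r^2$,
and for $d=1$ because $\tau^2\le\frac1n\sum_{k=1}^N\norm{\x_k}^2=r^2$.

Until the last paragraph of the proof we assume $T\ge8$, so that $\log T\ge2$,
$\delta\le0.26$ and $\sum_{t\le T}1/t\le\frac32\log T$. Since
$\log(1/\lambda)\le\gamma/\lambda$, condition \eqref{eq:hyp} gives
$\lambda\kappa\le\sqrt{\rho/m}$ (trivially so if $\lambda=0$). Hence
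$\kappa=\delta+\lambda\kappa\le\delta+\sqrt{\rho/2}$, and
\begin{equation}
\sqrt m\,\lambda\kappa\le1,\qquad \kappa\le1,\qquad
\tau\kappa^2\le\tau(2\delta^2+\rho)\le\tau\sqrt\delta+\rho\le2r. \label{eq:h2}
\end{equation}

\subsection{Spectral Norm Bound for Sums of Subgradients}

\begin{lemma}\label{lem:data}
\textup{(a)} Let the $j$-th column of $\bQ\in\R^{d\times m}$ be a subgradient
of $f_j$ at some point, which may depend on $j$. Then
$\norm{\bQ\bc}\le\min\{r\norm\bc,\norm\bc_1\}$ for all $\bc\in\R^m$.

\textup{(b)} For deterministic $\bc_1,\dots,\bc_T\in\R^m$ we can write
$\sum_s\bH(s)\bc_s=\bb+\bxi$, where
\[
\norm\bb\le\min\Big\{r\sum_s\norm{\bc_s},\ \sum_s\norm{\bc_s}_1\Big\}
\qquad\text{and}\qquad
\E\norm\bxi^2\le\tau^2\sum_s\norm{\bc_s}^2 .
\]
\end{lemma}

\begin{proof}
(a) Column $j$ has the form $\frac1n\sum_{k\in S_j}\alpha_k\x_k$ with
$|\alpha_k|\le1$, so its norm is at most $1$. Also
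$\bQ\bc=\frac1n\bX\bbeta$, where $\beta_k=c_j\alpha_k$ for $k\in S_j$. Thus
$\norm{\bQ\bc}\le\frac1n\cdot\sqrt N\rho\cdot\sqrt n\norm\bc=r\norm\bc$.

(b) Part (a) applies to $\bQ(s)=\E[\bH(s)\mid\mathcal F_s]$, whose columns are
$\q_j(s)\in\partial f_j(\w_j(s))$. Take $\bb=\sum_s\bQ(s)\bc_s$. The vectors
$\h_j(s)-\q_j(s)$ have second moment at most $\tau^2$. Given $\mathcal F_s$
they are centered and independent across nodes, so they are uncorrelated for
distinct pairs $(j,s)$.
\end{proof}

Taking $\bc=\be_j$ and $\bc=\one/m$ in (a) shows that $f_j$ is $r$-Lipschitz,
that $f$ is $\rho$-Lipschitz, and that $\bar\q(t)=\frac1m\sum_j\q_j(t)$ has
norm at most $\rho$. Since $-\w^*\in\partial f(\w^*)$, also
$\norm{\w^*}\le\rho$.

\subsection{Suboptimality Gap of the Network Average}

\begin{lemma}\label{lem:avg}
$\E[J(\hat\w)-J(\w^*)]\le\delta/m+15r\kappa$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\frac{t-1}2\norm{\bar\w(t)-\w^*}^2$. Expanding the square in
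\eqref{eq:wbar}, and omitting the argument $t$, we get
\[
\Phi_t-\Phi_{t+1}+\frac{\norm{\bar\g}^2}{2t}
=\bar\h^\trans(\bar\w-\w^*)+\tfrac12\norm{\bar\w}^2-\tfrac12\norm{\w^*}^2 .
\]
The right side has the same expectation as $J(\bar\w)-J(\w^*)-\varepsilon_t$,
where $\varepsilon_t=f(\bar\w)-f(\w^*)-\bar\q^\trans(\bar\w-\w^*)$. Summing
over $t$ and using $\Phi_1=0$ and the convexity of $J$,
\begin{equation}
T\,\E[J(\hat\w)-J(\w^*)]\le
\sum_{t\le T}\frac{\E\norm{\bar\g(t)}^2}{2t}+\E\sum_{t\le T}\varepsilon_t .
\label{eq:decomp}
\end{equation}

\emph{The first sum.} By \eqref{eq:wbar}, Lemma~\ref{lem:data}(b) applies to
$\bar\g(t)=\bar\h(t)+\bar\w(t)$ with $\bc_t=\one/m$ and
$\bc_s=-\one/(m(t-1))$ for $s<t$. It gives
$\E\norm{\bar\g(t)}^2\le(2\rho+\sqrt{\nu_t})^2\le\nu_t+8\rho$, where
$\nu_1=1/m$ and $\nu_t=t/(m(t-1))\le1$ for $t\ge2$. The first sum is therefore
at most
\[
\frac{2+\log T}{2m}+6\rho\log T\le\frac{\log T}m+\frac{6r\log T}{\gamma}.
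\]

\emph{The second sum.} Let
$a_t=\norm{\bW(t)(\bI-\frac1m\one\one^\trans)}_F/\sqrt m$ be the root mean
square of the distances $\norm{\w_j(t)-\bar\w(t)}$. Since $f_j$ is convex and
$r$-Lipschitz,
\[
f_j(\bar\w)-f_j(\w^*)\le r\norm{\w_j-\bar\w}+\q_j^\trans(\w_j-\w^*)
\le2r\norm{\w_j-\bar\w}+\q_j^\trans(\bar\w-\w^*),
\]
and averaging over $j$ gives $\varepsilon_t\le2ra_t$. Also
$\varepsilon_t\le2\rho\norm{\bar\w-\w^*}\le4r$, because $\norm{\bar\w}\le1$ by
\eqref{eq:wbar}. Together these give $\varepsilon_t\le6ra_t/(1+a_t)$. From
\eqref{eq:W} we have $a_{t+1}\le(\lambda+1/t)a_t+1/t$, so
\[
\log\frac{1+a_{t+1}}{1+a_t}\le\frac{a_{t+1}-a_t}{1+a_t}
\le\frac1t-\gamma\,\frac{a_t}{1+a_t}.
\]
The left sides sum to $\log(1+a_{T+1})\ge0$. Hence
$\sum_{t\le T}\varepsilon_t\le(6r/\gamma)\sum_{t\le T}1/t\le9r\log T/\gamma$.
Substituting both estimates in \eqref{eq:decomp} proves the lemma.
\end{proof}

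\subsection{Network Error Bound}

\begin{lemma}\label{lem:net}
We have $\hat\w_i(T)-\hat\w=-\sum_{s<T}\bH(s)\bc_s$ for deterministic vectors
$\bc_s$ satisfying
\[
\sum_s\norm{\bc_s}\le6\kappa,\qquad
\tau\max_s\norm{\bc_s}\le4r,\qquad
\sum_s\norm{\bc_s}_1\le14 .
\]
\end{lemma}

\begin{proof}
Let $\bv=\be_i-\one/m$, so that $\w_i(t)-\bar\w(t)=\bW(t)\bv$, $\norm\bv\le1$
and $\norm\bv_1\le2$. Unrolling \eqref{eq:W} gives the representation with
\begin{equation}
T\bc_s=\sum_{t=s}^{T-1}\bu_{s,t},\qquad
\bu_{s,t}=\frac1s\prod_{k=s+1}^t\big(\bP^\trans-\bI/k\big)\,\bv\ \in\ \one^\perp .
\label{eq:c}
\end{equation}
Fix $s<T$ and let $\bF(z)=\sum_{t=s}^{T-1}\bu_{s,t}z^t$ for $0\le z\le1$. We
have $s\bu_{s,s}=\bv$, and $t\bu_{s,t}+\bu_{s,t-1}=t\bP^\trans\bu_{s,t-1}$ for
$t>s$. Comparing coefficients,
\[
\bF+\bF'=\bP^\trans(\bF+z\bF')+\bG,\qquad\text{where}\quad
\bG(z)=z^{s-1}\bv-Tz^{T-1}\bu_{s,T}.
\]
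Writing $\bF+z\bF'=z(\bF+\bF')+(1-z)\bF$ and taking norms, we obtain
\[
(1-\lambda z)\norm{\bF+\bF'}\le\lambda(1-z)\norm\bF+\norm\bG
\le(1-\lambda z)\norm\bF+\norm\bG .
\]
By convexity of the norm, the Lipschitz function $\norm{\bF(z)}$ has derivative
at most $\norm{\bF+\bF'}-\norm\bF\le\norm\bG/(1-\lambda z)$ almost everywhere.
We integrate, using $\bF(0)=\mathbf 0$ and
$1-\lambda z\ge\max\{\gamma,1-z\}\ge\sqrt{\gamma(1-z)}$:
\begin{equation}
T\norm{\bc_s}=\norm{\bF(1)}\le\int_0^1\frac{\norm{\bG(z)}}{1-\lambda z}\,dz
\le\min\Big\{\frac1{\gamma s},\frac2{\sqrt\gamma}\Big\}
+\frac{\norm{\bu_{s,T}}}\gamma .
\label{eq:ode}
\end{equation}

Since $\lambda+1/k\le e^{-\gamma+1/k}$, we have
$\norm{\bu_{s,T}}\le\phi(s)/s$ with $\phi(s)=(T/s)e^{-\gamma(T-s)}$. Both
$\phi(s)$ and $\phi(s)/s$ are log-convex, so their maxima on $[1,T]$ are at an
endpoint. Here $\phi(T)=1$ and, because $\kappa\le1$,
$\phi(1)=e^\gamma T^{1-1/\kappa}\le e\cdot e^{1-1/\kappa}\le e\kappa$. As
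$1/T\le\kappa$, it follows that $\norm{\bu_{s,T}}\le3\min\{1/s,\kappa\}$.
Inserting this in \eqref{eq:ode}, and using $1/(\gamma T)\le\kappa/2$ and
$\kappa^2\gamma\le\delta$,
\begin{equation}
\norm{\bc_s}\le\frac4{\gamma sT}\qquad\text{and}\qquad
\norm{\bc_s}\le\frac{2\sqrt\gamma+3\kappa}{\gamma T}
\le\sqrt\delta+\tfrac32\kappa^2 .
\label{eq:cs}
\end{equation}
Summing the first inequality gives the first claim. The second inequality,
with \eqref{eq:h1} and \eqref{eq:h2}, gives the second claim.

For the third, \eqref{eq:c} shows that
$s\bc_s=\bv/T+(s+1)\bP^\trans\bc_{s+1}-\bc_{s+1}$, with $\bc_T=\mathbf 0$. We
have $\norm{\bP^\trans\bc_{s+1}}_1\le\sqrt m\,\lambda\norm{\bc_{s+1}}$. So by
\eqref{eq:cs} the number $A=\max_s sT\norm{\bc_s}_1$ satisfies
$A\le2+4\sqrt m\,\lambda/\gamma+A/2$. By \eqref{eq:h2},
$\sum_s\norm{\bc_s}_1\le\frac32\delta A\le6\delta+12\sqrt m\,\lambda\kappa\le14$.
\end{proof}

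\subsection{Combining the Bounds}

Let $\bDelta=\hat\w_i(T)-\hat\w$. Because $f$ is $\rho$-Lipschitz,
\begin{equation}
J(\hat\w_i(T))\le J(\hat\w)+(\rho+\norm{\hat\w})\norm\bDelta
+\tfrac12\norm\bDelta^2 .
\label{eq:transfer}
\end{equation}
Lemma~\ref{lem:net} gives
$\norm\bDelta\le\sum_s\norm{\bc_s}_1\le6\sqrt m\,\kappa$ on every sample path.
By \eqref{eq:wbar}, Lemma~\ref{lem:data}(b) and \eqref{eq:h1},
\[
\E\norm{\hat\w}\le\rho+\frac1T\sum_{t<T}\frac{\tau}{\sqrt{mt}}
\le\rho+\frac{2\tau}{\sqrt{mT}}\le3\rho .
\]
Splitting $-\bDelta=\bb+\bxi$ as in Lemma~\ref{lem:data}(b) and using
Lemma~\ref{lem:net} again,
\[
\tfrac12\E\norm\bDelta^2\le\E\norm\bb^2+\E\norm\bxi^2
\le6r\kappa\cdot14+4r\cdot6\kappa=108\,r\kappa .
\]
With Lemma~\ref{lem:avg}, inequality \eqref{eq:transfer} now yields
\[
\E[J(\hat\w_i(T))-J(\w^*)]\le\frac\delta m+(15+24+108)\,r\kappa
\le\frac\delta m+150\,r\kappa .
\]
As $150\le100\log T$, this proves the theorem for $T\ge8$.

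For $2\le T\le7$ a crude estimate is enough. By \eqref{eq:W}, the numbers
$M_t=\max_j(\E\norm{\w_j(t)}^2)^{1/2}$ satisfy
$M_{t+1}\le(1+1/t)M_t+\tau/t$. Hence $M_t\le(t-1)\tau$ and
$(\E\norm{\hat\w_i(T)}^2)^{1/2}\le3\tau$. For every $\w$,
\[
J(\w)-J(\w^*)\le\rho\norm\w+\rho\norm{\w^*}+\tfrac12\norm\w^2-\tfrac12\norm{\w^*}^2
\le\tfrac12(\norm\w+\rho)^2 .
\]
By \eqref{eq:h1} and $\delta\ge1/4$, the expected error is thus at most
$8\tau^2\le8r/\sqrt\delta\le64\,r\delta\le64\,r\kappa$. Since $64<100\log2$,
the proof is complete. \qed

\section{An Example with a Negative Eigenvalue}\label{sec:example}

We show that $\lambda_2(\bP)$ cannot be read as the second largest signed
eigenvalue. Let $\bP$ be the simple random walk on the cycle of length $m=6$.
Its distinct eigenvalues are $\pm1$ and $\pm\frac12$, so that reading gives
$\lambda_2=\frac12$. Take $d=n=\mu=1$, all $x_k=1$, three labels $+1$, three
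labels $-1$, and $\ell(u;y)=yu$. Then $J(w)=w^2/2$, and the hypotheses listed
in Remark~1 hold for all large $T$.

Let $y_j$ be the label at node $j$. For every partition,
$B=\sum_j(-1)^jy_j=2(y_2+y_4+y_6)$ is nonzero. The alternating sum
$Z_t=\sum_j(-1)^jw_j(t)$ satisfies $Z_{t+1}=-(1+1/t)Z_t-B/t$, and so
\[
Z_t=(-1)^t\,tB\sum_{s<t}\frac{(-1)^s}{s(s+1)}
=(-1)^t\,tB\,(1-2\log2)+O(1/t).
\]
Therefore $|\sum_j(-1)^j\hat w_j(T)|\to|B|(\log2-\frac12)>0$, and the sum of
the six nodes' errors does not tend to zero.

\begin{thebibliography}{99}

\bibitem{NO}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent
optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~1,
pp.~48--61, 2009.

\bibitem{RNV}
S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic
subgradient projection algorithms for convex optimization,'' \emph{Journal of
Optimization Theory and Applications}, vol.~147, no.~3, pp.~516--545, 2010.

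\bibitem{BSS}
A.~S. Bijral, A.~D. Sarwate, and N.~Srebro, ``Data dependent convergence for
consensus stochastic optimization,'' \emph{IEEE Transactions on Automatic
Control}, vol.~62, pp.~4483--4498, 2017. Our references are to the version
arXiv:1603.04379.

\bibitem{Tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,''
\emph{Foundations of Computational Mathematics}, vol.~12, no.~4, pp.~389--434,
2012.

\bibitem{Bijral}
A.~S. Bijral, ``Data dependent convergence for distributed stochastic
optimization,'' Ph.D. thesis, Toyota Technological Institute at Chicago, 2016,
arXiv:1608.08337.

\bibitem{HAK}
E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online
convex optimization,'' \emph{Machine Learning}, vol.~69, pp.~169--192, 2007.

\bibitem{Pegasos}
S.~Shalev-Shwartz, Y.~Singer, N.~Srebro, and A.~Cotter, ``Pegasos: Primal
estimated sub-gradient solver for SVM,'' \emph{Mathematical Programming},
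vol.~127, no.~1, pp.~3--30, 2011.

\bibitem{Koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified
theory of decentralized SGD with changing topology and local updates,''
arXiv:2003.10422, 2020.

\bibitem{TBRS}
M.~Tak\'a\v{c}, A.~Bijral, P.~Richt\'arik, and N.~Srebro, ``Mini-batch primal
and dual methods for SVMs,'' in \emph{Proceedings of the 30th International
Conference on Machine Learning}, 2013, pp.~1022--1030.

\bibitem{TRS}
M.~Tak\'a\v{c}, P.~Richt\'arik, and N.~Srebro, ``Distributed mini-batch SDCA,''
arXiv:1507.08322, 2015.

\bibitem{Soderlind}
G.~S\"oderlind, ``The logarithmic norm. History and modern theory,'' \emph{BIT
Numerical Mathematics}, vol.~46, pp.~631--652, 2006.

\bibitem{TR}
K.~I. Tsianos and M.~G. Rabbat, ``Distributed strongly convex optimization,''
arXiv:1207.3031, 2012.

\bibitem{WYDW}
H.~Wu, C.~Yin, Y.~Dai, and L.~Wang, ``Optimal last-iterate rates for the
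projected decentralized stochastic subgradient method,'' arXiv:2611.11992,
2026.

\bibitem{WYD}
H.~Wu, C.~Yin, and Y.~Dai, ``Full-space last-iterate convergence and residual
taming for decentralized stochastic subgradient methods,'' arXiv:2612.01916,
2026.

\bibitem{YLY}
K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient
descent,'' arXiv:1310.7063, 2013.

\end{thebibliography}

\end{document}
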